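# THE MAXIMAL DISTANCE FROM HILBERT SPACE OF 2-UNIFORMLY CONVEX AND 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some algorithms for split feasibility and fixed point problems are set in real Banach spaces in which Alber's functional satisfies $c\|x-y\|^2\le\phi(x,y)\le L\|x-y\|^2$, and it has been asserted that these are Hilbert spaces. We determine how far from a Hilbert space they can be. For all $0<c<1<L$, it is proved that the known bound $\sqrt{L/c}$ on the Banach–Mazur distance is attained by a separable space, and by no finite dimensional space. In dimension $n\ge2$, the square of the maximal distance falls short of $L/c$ by a quantity of exact order $(\log n)/n$, with constants depending only on $c$ and $L$.

**Keywords.** Banach–Mazur distance; Duality mapping; Quasi-$\phi$-nonexpansive mapping; 2-uniform convexity; 2-uniform smoothness.

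## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces. Given closed convex sets $C\subset E_1$ and $Q\subset E_2$, the *split feasibility problem* of Censor and Elfving [1] asks for a point of $C$ that $A$ maps into $Q$. Many algorithms for this problem were designed in Hilbert spaces. The scope of their extensions depends on how much freedom the hypotheses leave to $E_1$.

In 2015, Tang *et al.* [2] treated a split common fixed point problem under convexity and smoothness restrictions on $E_1$. Later, Ma, Wang and Chang [3] combined split feasibility with the fixed point problem for quasi-$\phi$-nonexpansive mappings, taking $E_1$ to be 2-uniformly convex and 2-uniformly smooth. In terms of the functional $\phi$ of Alber [4], this hypothesis says that, for some $0<c\le1\le L$,

$$c\|x-y\|^2\le\phi(x,y)\le L\|x-y\|^2,\quad\forall x,y\in E_1.\tag{1.1}$$

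In 2021, Chidume and Adamu [5] proposed an algorithm in $p$-uniformly convex and uniformly smooth spaces. They motivated it by asserting that the spaces in [2], and all 2-uniformly convex and 2-uniformly smooth spaces, are Hilbert spaces. For the latter class, the assertion is correct when $c=1$ or $L=1$. It is not isometrically correct in general, as the norm $(\|x\|_2^2+\|x\|_4^2)^{1/2}$ on $\mathbb R^2$ shows. This suggests the following question.

**Question.** Given $0<c<1<L$, how far from a Hilbert space can a space satisfying (1.1) be, and how does the answer depend on the dimension?

By results of Kwapień [6] and Figiel and Pisier [7], such a space $E$ is isomorphic to a Hilbert space. Kwapień's inequality bounds its Banach–Mazur distance to Hilbert space by

$$d(E)\le\sqrt{L/c}.\tag{1.2}$$

In 2025, Borchard and Wachsmuth [8] obtained (1.2) for every Banach space that carries some $c$-strongly convex function with an $L$-Lipschitz derivative. For arbitrary functions the bound is trivially sharp: in any finite dimensional space, the quadratic form of an optimal ellipsoid gives equality. Under (1.1), however, the function has to be half the squared norm itself. This is a real restriction, since $L=1$ forces $d(E)=1$ whatever the value of $c$. To our knowledge, the optimal bound under (1.1) has not been determined.

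In this paper, we answer the Question. Let $D_n(c,L)$ be the supremum of $d(E)$ over all $n$-dimensional spaces satisfying (1.1). For $0<c<1<L$, we prove that

$$\frac Lc-K\,\frac{\log n}{n}\ \le\ D_n(c,L)^2\ \le\ \frac Lc-k\,\frac{\log n}{n},\quad\forall n\ge2,$$

where $k,K>0$ depend only on $c$ and $L$. Thus (1.2) can be improved in every finite dimension, and the order of the improvement is identified. In infinite dimensions, (1.2) is attained for every such pair $(c,L)$. In particular, for fixed $c<1$, the maximal distance jumps from $1$ to more than $c^{-1/2}$ as soon as $L$ exceeds $1$. We also deduce that the fixed point problems of the setting in [3] cannot in general be turned into quasi-nonexpansive problems by passing to an equivalent Hilbert norm.

The upper estimate combines the contact point decomposition of Ader [9], in the form given by Grundbacher and Kobos [10], with Gaussian smoothing. Like [8], it uses the almost everywhere defined Hessian. For the lower estimate, we deform the Euclidean norm in opposite senses along two orthonormal bases. This construction borrows two familiar devices: smoothing the maximum norm with an exponent of order $\log n$, as in Nemirovski's inequality (see [11]), and the Hilbert–Schmidt estimate behind the uncertainty principle of Donoho and Stark [12].

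## 2. Preliminaries

All spaces are real and nonzero. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^n$ and $e_1,\dots,e_n$ for its standard basis. If $E$ is smooth, $J$ denotes its normalized duality mapping, and

$$\phi(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(w,Tx)\le\phi(w,x)$ for all $w\in F(T)$ and $x\in E$.

For a real function $g$ on a vector space, put

$$\Delta_hg(x):=\tfrac12\big(g(x+h)+g(x-h)\big)-g(x).$$

If $g$ is a quadratic form, then $\Delta_hg(x)=g(h)$.

**Definition 2.1.** Let $0<c\le1\le L$. A Banach space $E$ belongs to the class $\mathcal B(c,L)$ if the function $f=\|\cdot\|^2$ satisfies

$$cf(h)\le\Delta_hf(x)\le Lf(h),\quad\forall x,h\in E.\tag{2.1}$$

The left inequality holds for some $c>0$ exactly when $E$ is 2-uniformly convex. The right inequality holds for some $L$ exactly when $E$ is 2-uniformly smooth (see [13, 14]). If $c=1$ or $L=1$, applying the corresponding inequality to $(x,h)$ and to $(x+h,x-h)$ gives the parallelogram law.

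We include a proof of the following standard equivalence because the constants matter here.

**Lemma 2.1.** *The following are equivalent:*

(i) *$E\in\mathcal B(c,L)$;*

(ii) *$E$ is smooth and $c\|x-y\|^2\le\phi(x,y)\le L\|x-y\|^2$ for all $x,y\in E$;*

(iii) *$E$ is smooth and $c\|x-y\|^2\le\langle x-y,Jx-Jy\rangle\le L\|x-y\|^2$ for all $x,y\in E$.*

*Proof.* Put $g(t)=\|x+th\|^2$. By continuity, (i) says that, for all $x$ and $h$, the function $g(t)-ct^2\|h\|^2$ is convex and $g(t)-Lt^2\|h\|^2$ is concave. The one-sided derivatives of $g$ then exist and agree. Hence $E$ is smooth and $g'(t)=2\langle h,J(x+th)\rangle$. The tangent inequalities at $t=0$ give (ii).

The identity $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$ shows that (ii) implies (iii). Finally, (iii) makes the derivatives of the two functions above nondecreasing and nonincreasing, respectively, which gives (i). □

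By (iii), $c$ is also the constant in the step size condition of [5], which for $p=2$ reads $0<\gamma<c/\|A\|^2$.

**Definition 2.2.** The *distance to Hilbert space* $d(E)$ is the infimum of the numbers $d\ge1$ for which some positive definite quadratic form $q$ satisfies $q(x)\le\|x\|^2\le d^2q(x)$ on $E$. The *type 2* and *cotype 2 constants* $T_2(E)$ and $C_2(E)$ are the least constants such that

$$C_2(E)^{-2}\sum_i\|x_i\|^2\le\mathbb E\Big\|\sum_ir_ix_i\Big\|^2\le T_2(E)^2\sum_i\|x_i\|^2$$

for all finite families $\{x_i\}\subset E$, where the $r_i$ are independent symmetric random signs.

**Lemma 2.2.** [6] *If $E$ has type 2 and cotype 2, then $d(E)\le T_2(E)C_2(E)$.*

Averaging over one sign at a time in (2.1), we obtain

$$T_2(E)\le\sqrt L,\qquad C_2(E)\le1/\sqrt c,\qquad\forall E\in\mathcal B(c,L).\tag{2.2}$$

Together with Lemma 2.2, this proves (1.2).

**Lemma 2.3.** [9], [10, Theorem 1.2] *Let $\dim E=n$ and $d=d(E)$. Identify $E$ with $\mathbb R^n$ so that $d^{-1}|x|\le\|x\|\le|x|$. Then there are finitely supported probability measures $\mu$ on $\{u:|u|=\|u\|=1\}$ and $\nu$ on $\{v:|v|=1,\ \|v\|=d^{-1}\}$ such that*

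$$\int uu^{\top}d\mu(u)=\int vv^{\top}d\nu(v).$$

This is the decomposition in [10], with the contact points rescaled to Euclidean length one and both sides divided by their common trace.

Let $U$ be the $n\times n$ Hartley matrix,

$$U_{ij}:=\frac1{\sqrt n}\Big(\cos\frac{2\pi ij}{n}+\sin\frac{2\pi ij}{n}\Big),\quad 1\le i,j\le n.$$

It is symmetric, and $U_{ij}^2\le2/n$. The identity $(\cos s+\sin s)(\cos t+\sin t)=\cos(s-t)+\sin(s+t)$ shows that it is orthogonal. Thus $U^2=I$.

The next lemma is a weighted form of the argument in [12].

**Lemma 2.4.** *Let $0\le\rho<1$, $\alpha\in[0,1]^n$ and $\beta\in[0,\rho]^n$. Then, for every $h\in\mathbb R^n$,*

$$\sum_i\alpha_ih_i^2+\sum_i\beta_i(Uh)_i^2\le\Big(1+\frac{2(\sum_i\alpha_i)(\sum_i\beta_i)}{(1-\rho)n}\Big)|h|^2.$$

*The same bound holds with $h$ and $Uh$ interchanged on the left.*

*Proof.* Put $B_1=\operatorname{diag}(\sqrt{\alpha_i})$, $B_2=\operatorname{diag}(\sqrt{\beta_i})\,U$ and $\tau=\|B_2B_1^\top\|$. Bounding the operator norm by the Hilbert–Schmidt norm gives $\tau^2\le\frac2n(\sum_i\alpha_i)(\sum_i\beta_i)$. For $y,z\in\mathbb R^n$,

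$$|B_1^\top y+B_2^\top z|^2\le|y|^2+\rho|z|^2+2\tau|y||z|\le\Big(1+\frac{\tau^2}{1-\rho}\Big)|y|^2+|z|^2.$$

Hence the adjoint operator $h\mapsto(B_1h,B_2h)$ has squared norm at most $1+\tau^2/(1-\rho)$. This proves the first assertion. Replacing $h$ by $Uh$ gives the second. □

### 2.1. A smooth substitute for the squared maximum norm

We need a function that equals $1$ at each $e_i$ and is small at unit vectors whose coordinates are spread out. Its second differences must also be controlled, with an error whose coefficients are individually small and have sum $O(\log n)$.

**Lemma 2.5.** *Let $0<\eta\le1$, $K_0:=1+e^{1+2/\eta}$ and $n\ge2$. There is a compact set*

$$W\subset\Big\{w\in[0,1]^n:\sum_iw_i\le K_0\Big\}$$

*containing $e_1,\dots,e_n$ such that $G(x):=\max_{w\in W}\sum_iw_ix_i^2$ has the following property. For each $h\in\mathbb R^n$, there is $\theta\in[0,\eta]^n$ with $\sum_i\theta_i\le2K_0\log n$ and*

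$$0\le\Delta_hG(x)\le G(h)+\sum_i\theta_ih_i^2,\quad\forall x\in\mathbb R^n.\tag{2.3}$$

*Proof.* Put $r=\log n$, so that $r>1/2$. Define

$$\omega(s):=\begin{cases}\dfrac{\eta}{2r}\,s^r,&0\le s\le1,\\[2mm]\min\Big\{1,\ \dfrac\eta{2r}+\dfrac\eta2\log s\Big\},&s\ge1,\end{cases}\qquad\vartheta(s):=\eta\min\{s,1\}^r.$$

Both functions are continuous. The function $\omega$ increases strictly from $0$ to $1$ on an interval $[0,s_0]$ with $1<s_0\le e^{2/\eta}$, and equals $1$ thereafter. Moreover,

$$\vartheta(s)\le\min\{\eta,2r\omega(s)\}\quad(s\ge0),\qquad 2s\omega'(s)\le\vartheta(s)\quad(s>0,\ s\ne s_0).\tag{2.4}$$

Let $\omega^{-1}:[0,1]\to[0,s_0]$ be the inverse of $\omega|_{[0,s_0]}$, and put $\Phi(s)=\int_0^s\omega$ and $\Psi(t)=\int_0^t\omega^{-1}$. Young's inequality gives

$$st\le\Phi(s)+\Psi(t),\quad\forall s\ge0,\ t\in[0,1],\tag{2.5}$$

with equality when $t=\omega(s)$. Define

$$W:=\Big\{w\in[0,1]^n:\sum_i\Psi(w_i)\le\Psi(1)\Big\}.$$

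This set is compact and contains every $e_i$. Since $\omega(1/e)=\eta/(2rn)\le1/n$, we have $\Psi(t)\ge(t-1/n)/e$ on $[0,1]$. Also, $\Psi(1)\le s_0$. Therefore $\sum_iw_i\le1+es_0\le K_0$ for all $w\in W$.

As a maximum of convex functions, $G$ is convex. This gives the left inequality in (2.3). For the right inequality, fix $h$ and put

$$\Theta(h):=\max\Big\{\sum_i\theta_ih_i^2:\ \theta\in[0,\eta]^n,\ \sum_i\theta_i\le2K_0r\Big\}.$$

We claim that

$$\limsup_{\tau\to0}\tau^{-2}\Delta_{\tau h}G(x)\le G(h)+\Theta(h),\quad\forall x\in\mathbb R^n.\tag{2.6}$$

For $x=0$, this follows from homogeneity. Let $x\ne0$. The continuous function $\lambda\mapsto\sum_i\Psi(\omega(x_i^2/\lambda))$ is at least $\Psi(1)$ for small $\lambda>0$, and tends to $0$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $\Psi(1)$. Put $w_i=\omega(x_i^2/\lambda)$, so that $w\in W$, and define

$$R(y):=\lambda\Psi(1)+\lambda\sum_i\Phi(y_i^2/\lambda).$$

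By (2.5), $G\le R$ everywhere. By the equality case, $R(x)=\sum_iw_ix_i^2\le G(x)$. Hence $\Delta_{\tau h}G(x)\le\Delta_{\tau h}R(x)$.

The function $t\mapsto\lambda\Phi(t^2/\lambda)$ has the continuous, piecewise $C^1$ derivative $2t\omega(t^2/\lambda)$. By (2.4), outside a finite set its second derivative is at most the continuous function $2(\omega+\vartheta)(t^2/\lambda)$. Consequently,

$$\limsup_{\tau\to0}\tau^{-2}\Delta_{\tau h}R(x)\le\sum_iw_ih_i^2+\sum_i\vartheta(x_i^2/\lambda)h_i^2.$$

The first sum is at most $G(h)$. By (2.4), the coefficients of the second sum lie in $[0,\eta]$ and add up to at most $2r\sum_iw_i\le2K_0r$. This proves (2.6).

Finally, let $g(t)=G(x+th)-t^2(G(h)+\Theta(h))$. By (2.6), for every $\varepsilon>0$ and every affine function $\ell$, the continuous function $g(t)-\varepsilon t^2-\ell(t)$ has no local minimum. Hence $g(t)-\varepsilon t^2$ lies above each of its chords. Letting $\varepsilon\to0$, we find that $g$ is concave. The inequality $g(1)+g(-1)\le2g(0)$ is the right inequality in (2.3), with $\theta$ chosen to attain $\Theta(h)$. □

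## 3. Main Results

The following notation is used throughout this section.

1. $0<c<1<L$, $\ a:=(1-c)/c$ and $b:=(L-1)/L$.
2. $\eta\in(0,1]$ depends only on $c$ and $L$, and is so small that
$$\rho:=\max\Big\{\frac{a\eta}{L-1},\ b+\frac{b\eta}{1-c}\Big\}<1.$$
3. $K_0:=1+e^{1+2/\eta}$, $\ K_1:=K_0\max\{\frac{2a}{L-1},\frac4{1-c}\}$ and $K_2:=\frac{2K_0K_1}{1-\rho}$.
4. For $n\ge2$, $\ \varepsilon_n:=(\log n)/n$ and $\zeta_n:=(1+K_2\varepsilon_n)^{-1}$.
5. $U$ is the Hartley matrix of order $n$, and $W$ and $G$ are given by Lemma 2.5.

**Construction 3.1.**

$$\begin{cases}f_n(x)=|x|^2+\zeta_n\big(aG(x)-bG(Ux)\big),\quad x\in\mathbb R^n,\\[1mm] X_n=\big(\mathbb R^n,\sqrt{f_n}\,\big).\end{cases}$$

**Theorem 3.1.** *Let $0<c<1<L$, and put*

$$k:=\frac{(1-c)^2}{8(L-c)},\qquad K:=\frac{L(c+L)(K_2+4K_0)}{c^2}.$$

*Then, for every $n\ge2$,*

$$\frac Lc-K\,\frac{\log n}n\ \le\ D_n(c,L)^2\ \le\ \frac Lc-k\,\frac{\log n}n.$$

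*Moreover, $X_n\in\mathcal B(c,L)$, and $d(X_n)^2$ satisfies the lower estimate.*

*Proof.* There are five steps. The first two give the lower estimate, and the other three give the upper estimate.

**Step 1.** The space $X_n$ belongs to $\mathcal B(c,L)$.

Fix $x,h\in\mathbb R^n$. Choose $w,w'\in W$ with

$$G(h)=\sum_iw_ih_i^2,\qquad G(Uh)=\sum_iw_i'(Uh)_i^2.$$

Let $\theta$ and $\theta'$ be the vectors given by Lemma 2.5 for $h$ and $Uh$, respectively. Define

$$\beta:=\frac a{L-1}\,\theta,\qquad\beta':=bw'+\frac b{1-c}\,\theta'.$$

Both vectors lie in $[0,\rho]^n$. Since $b<1\le2\log n$, each has coordinate sum at most $K_1\log n$. Lemma 2.4, applied to the pairs $(w',\beta)$ and $(w,\beta')$, therefore gives

$$G(Uh)+\sum_i\beta_ih_i^2\le\frac{|h|^2}{\zeta_n},\qquad G(h)+\sum_i\beta_i'(Uh)_i^2\le\frac{|h|^2}{\zeta_n}.\tag{3.1}$$

We have $\Delta_hf_n(x)=|h|^2+\zeta_na\,\Delta_hG(x)-\zeta_nb\,\Delta_{Uh}G(Ux)$. Hence, by (2.3),

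$$|h|^2-\zeta_nb\Big(G(Uh)+\sum_i\theta_i'(Uh)_i^2\Big)\le\Delta_hf_n(x)\le|h|^2+\zeta_na\Big(G(h)+\sum_i\theta_ih_i^2\Big).\tag{3.2}$$

Using the right inequality in (3.2), the identity $Lb=L-1$, and (3.1), we obtain

$$Lf_n(h)-\Delta_hf_n(x)\ge(L-1)\Big[|h|^2+\zeta_naG(h)-\zeta_n\Big(G(Uh)+\sum_i\beta_ih_i^2\Big)\Big]\ge0.$$

Using the left inequality in (3.2), the identity $ca=1-c$, and (3.1), we obtain

$$\Delta_hf_n(x)-cf_n(h)\ge(1-c)\Big[|h|^2-\zeta_n\Big(G(h)+\sum_i\beta_i'(Uh)_i^2\Big)\Big]\ge0.$$

Thus $f_n$ satisfies (2.1). Since $0\le G(x)\le|x|^2$, we also have

$$|x|^2/L\le f_n(x)\le|x|^2/c.\tag{3.3}$$

It follows that the continuous function $f_n$ is convex and is positive away from $0$. It is also even and homogeneous of degree two. Hence $\sqrt{f_n}$ is the Minkowski functional of the symmetric convex body $\{f_n\le1\}$, and so is a norm.

**Step 2.** We have $d(X_n)^2\ge L/c-K\varepsilon_n$.

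For each $i$, we have $G(e_i)=1$ and $G(Ue_i)\le2K_0/n\le4K_0\varepsilon_n$. Also, $1-\zeta_n\le K_2\varepsilon_n$. Put $\xi=(K_2+4K_0)\varepsilon_n/c$. Since $U^2=I$, $1+a=1/c$ and $1-b=1/L$, we get

$$f_n(e_i)\ge\frac1c-\xi,\qquad f_n(Ue_i)\le\frac1L+\xi.$$

Suppose that $q\le f_n\le d^2q$ for a quadratic form $q$. The trace of $q$ is the same in the orthonormal bases $\{e_i\}$ and $\{Ue_i\}$. Therefore

$$\sum_if_n(e_i)\le d^2\sum_iq(e_i)=d^2\sum_iq(Ue_i)\le d^2\sum_if_n(Ue_i).$$

This yields

$$d^2\ge\frac Lc\cdot\frac{1-c\xi}{1+L\xi}\ge\frac Lc\big(1-(c+L)\xi\big)=\frac Lc-K\varepsilon_n.$$

**Step 3.** The deficit in (1.2) controls the Hessian of the squared norm along contact directions.

Now let $E\in\mathcal B(c,L)$ be any space of dimension $n$. Put

$$d:=d(E),\qquad\delta:=L/d^2-c.$$

By (1.2), $\delta\ge0$. Take $\mu$ and $\nu$ from Lemma 2.3, let $S$ be their common second moment matrix, and let $V$ be the range of $S$. Both measures are supported in $V$, and $S$ is invertible on $V$. From now on we work in $V$, and "almost everywhere" refers to Lebesgue measure on $V$.

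Let $f$ be the restriction of $\|\cdot\|^2$ to $V$. By (2.1) and the inequality $\|h\|\le|h|$, both $f$ and $L|\cdot|^2-f$ are convex. Hence $\nabla f$ is Lipschitz. The matrix $H(x):=\frac12\nabla^2f(x)$ therefore exists almost everywhere, is bounded, and is half the distributional Hessian of $f$. By Lemma 2.1(iii), for almost every $x$,

$$c\|h\|^2\le\langle H(x)h,h\rangle\le L\|h\|^2,\quad\forall h\in V.$$

Integrating the left inequality against $\mu$ and the right inequality against $\nu$, we obtain

$$c\le\operatorname{tr}(SH(x))\le L/d^2=c+\delta.\tag{3.4}$$

For $u\in\operatorname{supp}\mu$, define $g_u(x):=\langle H(x)u,u\rangle-c$. Then, almost everywhere,

$$0\le g_u(x)\le L-c,\qquad\int g_u(x)\,d\mu(u)\le\delta.\tag{3.5}$$

**Step 4.** For every $t>0$,

$$1-c\le\delta t+\sqrt{2(L-c)\delta}\;e^{n/t}.\tag{3.6}$$

Let $Z$ be a centered Gaussian vector in $V$ with covariance $S$, and put $M(t,x):=\mathbb Ef(x+\sqrt t\,Z)$. This function is continuous for $t\ge0$, smooth for $t>0$, and satisfies $M(0,x)=f(x)$. Differentiating the convolution and using the heat equation, we have

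$$\nabla_x^2M(t,x)=2\,\mathbb EH(x+\sqrt t\,Z),\qquad\partial_tM(t,x)=\mathbb E\operatorname{tr}\big(SH(x+\sqrt t\,Z)\big).$$

By (3.4), $c\le\partial_tM\le c+\delta$. For $u\in\operatorname{supp}\mu$, we have $f(u)=1$ and $f(0)=0$. Hence

$$M(t,u)-M(t,0)\ge(1+ct)-(c+\delta)t=1-\delta t.\tag{3.7}$$

The function $M(t,\cdot)$ is even, so its gradient vanishes at $0$. Taylor's formula gives

$$M(t,u)-M(t,0)=c+2\int_0^1(1-s)\,\mathbb Eg_u(su+\sqrt t\,Z)\,ds.\tag{3.8}$$

We now fix $t$ and select $u$. Put

$$\sigma(u):=\langle S^{-1}u,u\rangle,\qquad m(u):=\mathbb Eg_u(\sqrt t\,Z).$$

These functions are nonnegative. We have $\int\sigma\,d\mu=\dim V\le n$, and $\int m\,d\mu\le\delta$ by (3.5). Thus each of the sets $\{\sigma>2n\}$ and $\{m>2\delta\}$ has $\mu$-measure strictly less than $1/2$. Choose $u\in\operatorname{supp}\mu$ outside both.

For $0\le s\le1$, the law of $su+\sqrt t\,Z$ has density

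$$\Lambda(y)=\exp\Big(\frac st\langle S^{-1}u,y\rangle-\frac{s^2\sigma(u)}{2t}\Big)$$

with respect to the law of $\sqrt t\,Z$. Moreover, $\mathbb E\big[\Lambda(\sqrt t\,Z)^2\big]=e^{s^2\sigma(u)/t}\le e^{2n/t}$. By the Cauchy–Schwarz inequality and (3.5),

$$\begin{aligned}\mathbb Eg_u(su+\sqrt t\,Z)&\le\big(\mathbb E\big[g_u(\sqrt t\,Z)^2\big]\big)^{1/2}e^{n/t}\\&\le\sqrt{(L-c)\,m(u)}\;e^{n/t}\\&\le\sqrt{2(L-c)\delta}\;e^{n/t}.\end{aligned}$$

Inserting this in (3.8) and comparing with (3.7) proves (3.6).

**Step 5.** We have $d^2\le L/c-k\varepsilon_n$.

Taking $t=4/\varepsilon_n$ in (3.6), we get

$$1-c\le\frac{4\delta}{\varepsilon_n}+\sqrt{2(L-c)\delta}\;n^{1/4}.$$

One of the two terms on the right is at least $(1-c)/2$. Therefore

$$\delta\ge\frac{1-c}8\,\varepsilon_n\qquad\text{or}\qquad\delta\ge\frac{k}{\sqrt n}.$$

Since $k\le(1-c)/8$ and $\log n\le\sqrt n$, both alternatives give $\delta\ge k\varepsilon_n$. Hence

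$$\frac Lc-d^2=\frac{d^2}c\,\delta\ge\delta\ge k\varepsilon_n.$$

Taking the supremum over $E$ finishes the proof. □

We next remove the restriction on the dimension.

**Theorem 3.2.** *Let $0<c<1<L$. Then*

$$\{d(E):E\in\mathcal B(c,L)\}=\big[1,\sqrt{L/c}\,\big].$$

*No finite dimensional space in $\mathcal B(c,L)$ attains the right endpoint. The separable space $X:=\big(\bigoplus_{n\ge2}X_n\big)_{l_2}$ belongs to $\mathcal B(c,L)$ and satisfies*

$$d(X)=\sqrt{L/c},\qquad T_2(X)=\sqrt L,\qquad C_2(X)=1/\sqrt c.$$

*In particular, $c$ and $L$ are the best constants in (1.1) for $X$.*

*Proof.* Summing (2.1) over the components shows that $X\in\mathcal B(c,L)$. Each $X_n$ is a subspace of $X$, so Theorem 3.1, Lemma 2.2 and (2.2) give

$$\sqrt{L/c}=\lim_{n\to\infty}d(X_n)\le d(X)\le T_2(X)C_2(X)\le\sqrt{L/c}.$$

Thus equality holds throughout, and hence in both inequalities of (2.2). It follows that neither $c$ nor $L$ can be improved for $X$.

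By (3.3), the norm of $X$ is equivalent to the Hilbert norm $|\cdot|$ of the $l_2$-sum of the Euclidean spaces $\mathbb R^n$. Condition (2.1) is preserved under convex combinations of the functions $f$. So the norms

$$\big((1-t)|x|^2+t\|x\|^2\big)^{1/2},\quad0\le t\le1,$$

all define spaces in $\mathcal B(c,L)$. The ratio of the norms with parameters $t$ and $s$ tends uniformly to $1$ as $t\to s$. Their distance to Hilbert space is therefore continuous in $t$, and takes every value in $[1,\sqrt{L/c}\,]$. No larger value occurs, by (1.2).

The assertion about finite dimensional spaces follows from Theorem 3.1, the case of dimension one being trivial. □

**Corollary 3.1.** *Let $0<c<1<L$, and let $X$ be the space of Theorem 3.2. There is a continuous quasi-$\phi$-nonexpansive mapping $T:X\to X$ with $F(T)=\{0\}$ such that every equivalent Hilbert norm $\|\cdot\|_0$ on $X$ satisfies*

$$\sup_{x\ne0}\frac{\|Tx\|_0}{\|x\|_0}\ge\sqrt{L/c}.$$

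*In particular, $T$ is not quasi-nonexpansive for any such norm.*

*Proof.* Let $\{y_j\}_{j\ge1}$ be dense in the open unit ball of $X$. Let $y:[0,\infty)\to X$ be the piecewise affine curve with $y(0)=0$ and $y(j)=y_j$, and put $Tx:=\|x\|\,y(\|x\|)$. Then $T$ is continuous, $T0=0$, and $\|Tx\|<\|x\|$ for $x\ne0$. Since $\phi(0,x)=\|x\|^2$, the mapping $T$ is quasi-$\phi$-nonexpansive with $F(T)=\{0\}$.

For $\|x\|=1$, we have $T(jx)=jy_j$. Hence the supremum in question is at least

$$\frac{\sup_{\|z\|\le1}\|z\|_0}{\inf_{\|x\|=1}\|x\|_0}\ge d(X)=\sqrt{L/c}.\qquad\square$$

**Remark 3.1.** Theorem 3.2 shows that neither of the conditions $c=1$ and $L=1$ is a stable characterization of Hilbert space, even when the other constant is held fixed. As $L\downarrow1$ with $c<1$ fixed, the maximal distance tends to $c^{-1/2}$. As $c\uparrow1$ with $L>1$ fixed, it tends to $L^{1/2}$.

**Remark 3.2.** The constants $k$ and $K$ have not been optimized, and the lower estimate in Theorem 3.1 is informative only when $n$ is large in terms of $c$ and $L$. We have not determined whether $\frac n{\log n}\big(\frac Lc-D_n(c,L)^2\big)$ has a limit as $n\to\infty$.
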